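\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\epsilon_k}
\newcommand{\muk}{\mu^{(k)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\reg}{reg}

\begin{document}
\title[The multi-marginal Sinkhorn algorithm]{The multi-marginal Sinkhorn algorithm, parabolic Monge-Amp\`ere systems and Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the large-scale limit of the Sinkhorn algorithm with three or more marginals on closed manifolds, for semiconcave costs and densities bounded from above and below. We introduce an evolution system of Monge-Amp\`ere type, whose coupling records the order in which the marginals are updated. As long as it has a smooth non-degenerate solution, the iterates converge to that solution at an explicit rate, with no relation imposed between the mesh and the regularization. For Wasserstein barycenters of smooth densities the system is parabolic and such a solution exists for a positive time. For twisted costs, including the barycenter cost, every subsequential limit of the iterates solves the system almost everywhere for all time and tends exponentially to the optimal potentials. Singularities do occur: on a flat torus of dimension at least two there is an open set of smooth positive densities for which every smooth solution breaks down in finite time, the barycenter vanishes on a ball, and the optimal maps to it are discontinuous.
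\end{abstract}
\maketitle

\section{Introduction}

Multi-marginal optimal transport asks for the cheapest coupling of $r$ probability measures. Its best known instance is the problem of Gangbo and \'Swi\k{e}ch \cite{gs}, which is equivalent to finding the Wasserstein barycenter of the measures \cite{ac}. A standard numerical method is the multi-marginal Sinkhorn algorithm, which rescales a positive tensor along one index at a time \cite{bccnp}.

For $r=2$, Berman \cite{be} showed that the algorithm follows the parabolic optimal transport equation of \cite{ki,ksw} when the mesh and the regularization tend to zero together. His proof has two ingredients. The iteration preserves the order between potentials, so that errors accumulate only linearly, and on the torus the limiting equation has global smooth solutions.

For $r\ge3$ neither ingredient is available. Each update is order reversing in all the other potentials, so a composition of updates has no definite monotonicity. We will also see that global smoothness is false. The purpose of this paper is to find the limiting dynamics for $r\geq3$, to prove convergence up to the first singularity, and to show that the algorithm continues the evolution beyond it.

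\subsection{Background and setup}

\subsubsection{Barycenters on the torus}
Let $T^n=\R^n/\Z^n$, with distance $d$ and volume form $dV$. Fix weights $\lambda_i>0$ with sum one and probability measures $\mu_i=e^{-f_i}dV$, $1\le i\le r$, where the $f_i$ are bounded. The \emph{barycenter cost} of $x=(x_1,\dots,x_r)$ is
\begin{equation}\label{eq:cost}
c(x)=\min_y\sum_i\frac{\lambda_i}2d(x_i,y)^2,
\end{equation}
and a minimizing $y$ is called a barycenter of $x$. For a tuple $u=(u_1,\dots,u_r)$ of continuous functions put
\[
\Phi_u(x)=c(x)+\sum_iu_i(x_i),\qquad\Gamma_u=\{\Phi_u=0\}.
\]
Let $\mathcal C$ be the minimum of $\int c\,\gamma$ over all couplings $\gamma$ of the $\mu_i$. By duality \cite{ke},
\begin{equation}\label{eq:dual}
-\mathcal C=\min\Big\{\sum_i\int u_i\,\mu_i:\ \Phi_u\ge0\Big\}.
\end{equation}
A minimizer $u^*$ is a tuple of \emph{optimal potentials}, and optimal couplings are supported on $\Gamma_{u^*}$. The \emph{Wasserstein barycenter} is the law of the barycenter of $x$ under the optimal coupling \cite{ac,kp2}.

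\subsubsection{The Sinkhorn iteration}
Let $1/k$ be the regularization parameter. We discretize $\mu_i$ by any probability measure $\muk_i$ obtained by moving its mass a distance at most $h_k$, that is,
\[
W_\infty(\muk_i,\mu_i)\le h_k,\qquad h_k\to0.
\]
For example, one may collect the mass of each cell of a grid at its center. The speed at which $h_k$ tends to zero is arbitrary. All errors will be measured by
\[
\ep:=h_k+k^{-1}\log k .
\]
To \emph{update the index $i$} is to replace $u_i$ by
\begin{equation}\label{eq:update}
x_i\mapsto k^{-1}\log\int e^{-k(c(x)+\sum_{j\ne i}u_j(x_j))}\prod_{j\ne i}\muk_j(dx_j).
\end{equation}
After this update the measure $e^{-k\Phi_u}\muk_1\otimes\dots\otimes\muk_r$ has $i$th marginal $\muk_i$. A \emph{sweep} updates the indices $i(1),\dots,i(L)$ in turn, where the word $i(1)\cdots i(L)$ is fixed and contains every index. The usual choice is the cyclic word $12\cdots r$. Setting $i(0)=i(L)$, let
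\[
q_{ij}=\#\{\alpha\in\{1,\dots,L\}:\ i(\alpha)=i,\ i(\alpha-1)=j\}.
\]
We write $u_m=(u_{1,m},\dots,u_{r,m})$ and $\gamma_m$ for the tuple and the measure after $m$ sweeps, suppressing $k$.

\subsubsection{The parabolic system}
Suppose that $\Gamma_u$ is a graph over each factor. Then $\mu_i$ lifts to a measure $\gamma_u^i$ on $\Gamma_u$, and a function on $\Gamma_u$ can be viewed as a function of any one of the $x_i$. Our limiting equation is
\begin{equation}\label{eq:system}
\frac{\partial u_i}{\partial t}=\sum_jq_{ij}\log\frac{d\gamma^j_{u}}{d\gamma^i_{u}},\qquad 1\le i\le r.
\end{equation}
For the barycenter cost it becomes a local system in the variables
\begin{equation}\label{eq:v}
v_i(y)=\max_x\Big(-\frac{\lambda_i}2d(x,y)^2-u_i(x)\Big),
\end{equation}
namely
\begin{equation}\label{eq:vsystem}
\frac{\partial v_i}{\partial t}=\sum_jq_{ij}\log\frac{\rho_i}{\rho_j},\qquad
\rho_i=e^{-f_i(y+\nabla v_i/\lambda_i)}\det\Big(I+\frac{\nabla^2v_i}{\lambda_i}\Big),
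\end{equation}
where $\sum_iv_i=0$ and $\lambda_iI+\nabla^2v_i>0$. For the cyclic word it reads $\partial_tv_i=\log\rho_i-\log\rho_{i-1}$. When $r=2$ and the word is $12$, \eqref{eq:system} is the equation in \cite{be}.

\subsection{Main results in the torus setting}
In this subsection $c$ is the cost \eqref{eq:cost} on $T^n$ and $u_0=0$. The case of interest is $r\ge3$.

\begin{thm}[Dynamic case, smooth regime]\label{thm:A}
Assume that the $f_i$ are smooth. Then \eqref{eq:vsystem}, with $v(0)=0$, has a unique smooth solution on a maximal interval $[0,T_*)$, with $T_*>0$. Let $u(t)$ be the corresponding solution of \eqref{eq:system}. For every $T<T_*$ there is $C$ such that, for large $k$, the errors $z_m=u_m-u(m/k)$ satisfy
\begin{equation}\label{eq:main}
\max_{m\le kT}\|z_m\|_{L^2}^2+\frac1k\sum_{1\le m\le kT}\Big(\|\nabla z_m\|^2_{L^2}+W_2\big(\gamma_m,\gamma^{i(L)}_{u(m/k)}\big)^2\Big)\le C\ep .
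\end{equation}
Moreover, $\|z_m\|_\infty\le C\ep^{1/(n+2)}$ for $m\le kT$.
\end{thm}

On a grid of edge length $1/k$ the bound \eqref{eq:main} is optimal up to the logarithm. Indeed, for uniform marginals $\gamma_m$ is proportional to $e^{-kc}$, and so lies at distance of order $k^{-1/2}$ from the diagonal. Note also that $\partial_tu_i(0)=\sum_jq_{ij}(f_i-f_j)$, so that the limit really depends on the order of the updates.

\begin{thm}[Dynamic case, all times]\label{thm:B}
Assume only that the $f_i$ are bounded. Every sequence $k\to\infty$ has a subsequence along which $u_{\lfloor kt\rfloor}$ converges locally uniformly on $[0,\infty)\times T^n$. Every limit $u(t)$ satisfies \eqref{eq:system} almost everywhere, and converges uniformly and exponentially fast to optimal potentials as $t\to\infty$.

For almost every $x$, the function $u_i(\cdot,x)$ is locally absolutely continuous up to a non-increasing singular part. This part vanishes if $q_{ij}>0$ for all $i\ne j$.
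\end{thm}

We do not prove that the limit is unique after the time $T_*$. Since the limits are continuous at $t=0$, the potentials do not move in $o(k)$ sweeps. The next result shows that $O(k\log k)$ sweeps suffice, whether or not singularities form.

\begin{thm}[Constructive approximation]\label{thm:C}
Assume that the $f_i$ are bounded. There is $C$ such that, for large $k$ and all $m\ge1$,
\begin{equation}\label{eq:long}
\Big|\mathcal C+\sum_i\int u_{i,m}\,\muk_i\Big|+\sum_i\Var(u_{i,m}-u_i^*)\le C\big(e^{-m/(Ck)}+\ep\big),
\end{equation}
where the variance is taken with respect to $dV$. On the grid with $N=k^n$ points, with the approximate kernel of Section \ref{sec:fast}, the error $O(k^{-1}\log k)$ is reached in $O(kN\log^2k)$ arithmetic operations.
\end{thm}

For two smooth positive densities on the torus, the optimal map is smooth \cite{ca,ce} and the flow is smooth for all time \cite{be}. Both statements fail for three.

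\begin{thm}[Singularity formation]\label{thm:D}
Let $n\ge2$ and $r\ge3$, with any weights and any word. There is a non-empty weakly open set of tuples of probability measures such that, for all smooth positive densities in this set:
\begin{itemize}
\item the Wasserstein barycenter vanishes on a ball;
\item no $u_i^*$ is $C^1$, so that each optimal map $x+\nabla u_i^*/\lambda_i$ from $\mu_i$ to the barycenter is discontinuous;
\item every classical solution of \eqref{eq:system} (Definition \ref{def:H}) has a finite lifespan. In particular, $T_*<\infty$.
\end{itemize}
\end{thm}

\subsection{Generalizations}
We work throughout with a semiconcave cost on a product of closed manifolds, and with densities bounded from above and below. The estimate \eqref{eq:long} needs nothing more (Theorem \ref{thm:long}). The estimate \eqref{eq:main} holds whenever the densities are smooth and a classical solution exists (Theorem \ref{thm:strong}). Theorem \ref{thm:B} holds under a twist condition (Theorem \ref{thm:weak}). These three results apply to barycenters on any closed connected Riemannian manifold, with no curvature assumption.

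\subsection{Relation to previous results}
Scaling limits of the two-marginal algorithm are studied in \cite{be,dkps} and, on fixed finite spaces, in \cite{wa}. We are not aware of an earlier result of this kind for $r\ge3$, or of an earlier appearance of \eqref{eq:system}. For $r=2$ and sufficiently fine point clouds, the uniform error bound $O(1/k)$ of \cite{be} is sharper than the one obtained here.

For fixed $k$ the multi-marginal iteration converges \cite{dg}, and it does so at a linear rate \cite{car}, but that rate degenerates exponentially in $k$. For general discrete data, the bound in \cite{lhcj} for a greedy variant is of order $\delta^{-2}$ iterations for accuracy $\delta$; see also \cite{pe} for sublinear rates for Bregman projections. Under our geometric assumptions \eqref{eq:long} gives $\delta^{-1}$, up to logarithms. Its proof adapts the method of Delalande and M\'erigot \cite{dm} and of Chizat, Delalande and Va\v skevi\v cius \cite{cdv}, who derive strong convexity of two-marginal dual problems from the Brascamp-Lieb and Pr\'ekopa-Leindler inequalities.

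The proof of Theorem \ref{thm:A} is in the spirit of the relative entropy method \cite{da,yau}. It uses neither a comparison principle nor Laplace asymptotics. Its key point is that the first order errors made by the individual updates cancel, over a full sweep, against the motion of $\Gamma_{u(t)}$.

Agueh and Carlier \cite{ac} characterized barycenters by optimality conditions that amount to an obstacle problem for a system of Monge-Amp\`ere equations. Regularity is known when an entropy penalty is added \cite{cek}, and Santambrogio and Wang \cite{sw} showed that convexity of supports need not be inherited by the barycenter. Theorem \ref{thm:D} shows that a free boundary appears even for smooth positive densities on a flat manifold without boundary. Its proof passes from singular to smooth data by stability, as do the counterexamples of Caffarelli \cite{ca} and Loeper \cite{lo}, where the obstruction comes instead from the domain or from the curvature of the cost.

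\subsection{Organization}
Section \ref{sec:setup} contains the general setup and elementary estimates. Section \ref{sec:long} proves \eqref{eq:long}. Sections \ref{sec:strong} and \ref{sec:weak} treat convergence to classical and to weak solutions. Section \ref{sec:fast} concerns arithmetic complexity, and Section \ref{sec:sing} proves Theorem \ref{thm:D}. Open questions are listed in Section \ref{sec:outlook}, and short-time existence is proved in the Appendix.

\section{General setup and preliminaries}\label{sec:setup}

\subsection{Assumptions}
Let $X_1,\dots,X_r$ be closed connected Riemannian $n$-manifolds, with normalized volume forms $dV$, and let $Z$ be their product. We assume that $\mu_i/dV$ is bounded from above and below by positive constants, and that $W_\infty(\muk_i,\mu_i)\le h_k\to0$. The cost $c:Z\to\R$ is assumed \emph{semiconcave}: in local coordinates $c-A|x|^2$ is concave for some $A$. In particular it is Lipschitz. Let $\reg(c)$ be the largest open set where $c$ is smooth.

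We allow the algorithm to be run with approximations $c_k$ of $c$, both in \eqref{eq:update} and in the definition of $\gamma_m$. They are assumed uniformly Lipschitz and uniformly semiconcave, with Borel supergradients $\partial c_k=(\partial_1c_k,\dots,\partial_rc_k)$, and to satisfy
\begin{equation}\label{eq:ck}
|c_k-c|\le C\ep\ \text{ on }Z,\qquad|\partial c_k-dc|\le C_K\ep\ \text{ on each compact }K\subset\reg(c).
\end{equation}
The choice $c_k=c$ is always allowed. The function $\Phi_u$ is always defined using $c$. Constants $C$ may change from line to line and do not depend on $k$ or $m$, and $k$ is taken large.

Write $\min_{\hat\imath}$ for the minimum over all variables except $x_i$. A tuple $u$ is \emph{conjugate} if $\min_{\hat\imath}\Phi_u\equiv0$ for every $i$. Equivalently, $\Phi_u\ge0$ and $\Gamma_u$ projects onto every $X_i$. Conjugate tuples are uniformly Lipschitz and semiconvex.

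A tuple with $\Phi_u\ge0$ can be made conjugate by successively replacing $u_i$ with $-\min_{\hat\imath}(c+\sum_{j\ne i}u_j)$, for $i=1,\dots,r$. Indeed, each replacement can only lower $u_i$ and keeps $\Phi_u\geq0$, so that zeros of $\Phi_u$ are never lost. In particular, \eqref{eq:dual} has a conjugate minimizer $u^*$.

\subsection{The individual steps of the iteration}
Let $\gamma_{m,\alpha}$ be the measure after step $\alpha$ of sweep $m$, so that $\gamma_{m,0}=\gamma_{m-1}$ and $\gamma_{m,L}=\gamma_m$. Let $w_{m,\alpha}/k$ be the increment of $u_{i(\alpha)}$ in this step. Then
\begin{equation}\label{eq:step}
\gamma_{m,\alpha-1}=e^{w_{m,\alpha}}\gamma_{m,\alpha},\qquad(\pi_{i(\alpha)})_*\gamma_{m,\alpha}=\muk_{i(\alpha)},
\end{equation}
where $\pi_i:Z\to X_i$ is the projection and functions on $X_i$ are identified with their pull-backs. For $m\ge2$ all these measures have mass one, so that
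\begin{equation}\label{eq:mass}
\int e^{w_{m,\alpha}}\muk_{i(\alpha)}=1 .
\end{equation}
We denote by $\alpha(i)$ the last position of $i$ in the word.

A ball of radius $h_k+\tau$ has $\muk_i$-measure at least $\tau^n/C$. Hence, for a Lipschitz function $F$ on a product of some of the $X_i$, endowed with the product of the $\muk_i$, and for $0<\tau\le1/2$,
\begin{equation}\label{eq:soft}
\max F-C\big(h_k+\tau\log(1/\tau)\big)\le\tau\log\int e^{F/\tau}\le\max F,
\end{equation}
where $C$ depends on the Lipschitz constant.

\begin{lem}\label{lem:basic}
Let $u_0$ be any continuous tuple, and let $m\ge1$.
\begin{enumerate}
\item The $u_{i,m}$ are uniformly Lipschitz and semiconvex. The conditional expectation of $-\partial_ic_k$ given $x_i$, under $\gamma_{m,\alpha(i)}$, is a subgradient of $u_{i,m}$ at $x_i$.
\item $-C\ep\le\min\Phi_{u_m}\le\int\Phi_{u_m}\gamma_m\le C\ep$.
\item If $u_0$ is conjugate, then $|w_{m,\alpha}|/k\le C\ep$ and $|\min_{\hat\imath}\Phi_{u_m}|\le C\ep$ for all $\alpha$ and $i$.
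\end{enumerate}
\end{lem}

\begin{proof}
The first assertion of (1) follows from \eqref{eq:update} and H\"older's inequality. The second follows from Jensen's inequality, since
\[
u_{i,m}(x_i')-u_{i,m}(x_i)=k^{-1}\log\mathbb E\big[e^{-k(c_k(x_i',\cdot)-c_k(x_i,\cdot))}\,\big|\,x_i\big].
\]
Here the conditional law is the normalized integrand in \eqref{eq:update}, which is defined for every $x_i$. The lower bound in (2) is \eqref{eq:soft} with $\tau=1/k$, since $\gamma_m$ has mass one. The upper bound holds because the relative entropy of $\gamma_m$ with respect to $\bigotimes_i\muk_i$ is non-negative.

For (3), note that by \eqref{eq:soft} an update of $i$ adds $-\min_{\hat\imath}\Phi_u+O(\ep)$ to $u_i$, and that $\min_{\hat\imath}\Phi_u=O(\ep)$ immediately afterwards. If $u_0$ is conjugate, the $L$ increments of the first sweep are therefore $O(\ep)$. All later increments are at most $C\ep$, by \eqref{eq:mass} and \eqref{eq:soft}. Two consecutive updates of $i$ are at most $L$ steps apart, so $\min_{\hat\imath}\Phi_u\le C\ep$ at all times. This bounds the increments from below, and (3) follows.
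\end{proof}

\subsection{Two elementary estimates}
The Hellinger distance between finite measures is defined by $H(\gamma,\gamma')^2=\int(\sqrt{\gamma'}-\sqrt\gamma)^2$. Since $\gamma'-\gamma=2\sqrt\gamma(\sqrt{\gamma'}-\sqrt\gamma)+(\sqrt{\gamma'}-\sqrt\gamma)^2$, we have
\begin{equation}\label{eq:hell}
\Big|\int F(\gamma'-\gamma)\Big|\le2H(\gamma,\gamma')\|F\|_{L^2(\gamma)}+\int|F|(\sqrt{\gamma'}-\sqrt\gamma)^2 .
\end{equation}
We will use this together with the function $\psi(s)=e^s-1-s$, which satisfies
\begin{equation}\label{eq:psi}
(e^{s/2}-1)^2\le\psi(s),\qquad|s|\le C\big(\psi(s)^{1/2}+\psi(s)\big).
\end{equation}
The next lemma is what allows the mesh to be unrelated to $k$.

\begin{lem}\label{lem:quad}
Let $f$ be semiconvex on $X_i$, let $p(x)$ be a Borel choice of subgradient, and let $\chi$ be locally Lipschitz on $T^*X_i$. Then
\[
\Big|\int\chi(x,p(x))\,(\muk_i-\mu_i)\Big|\le Ch_k,
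\]
where $C$ depends on $f$ only through its Lipschitz and semiconvexity constants.
\end{lem}

\begin{proof}
Couple the two measures at distance at most $h_k$. Since $\mu_i\le C\,dV$, it is enough to show, in a chart and for convex $f$, that the diameter of $\partial f(B(x,h))$ has integral $O(h)$ with respect to $x$. For any affine function $\ell$, the subgradients of $f-\ell$ on $B(x,h)$ are bounded by $Ch^{-n-1}\int_{B(x,4h)}|f-\ell|$ \cite[Section 6.3]{eg}. Choosing $\ell$ by two applications of the Poincar\'e inequality gives
\[
\operatorname{diam}\partial f(B(x,h))\le Ch^{1-n}|\nabla^2f|(B(x,4h)).
\]
Now integrate in $x$. The local mass of the measure $|\nabla^2f|\le C\Delta f$ is controlled by the Lipschitz constant of $f$.
\end{proof}

\subsection{The twist condition and the barycenter cost}
We call $c$ \emph{twisted} if, for every conjugate $u$ and every $i$, the fiber of $\Gamma_u$ over almost every $x_i$ is a single point. There is then exactly one measure $\gamma_u^i$ on $\Gamma_u$ with $i$th marginal $\mu_i$. This is a form of the twist on splitting sets of Kim and Pass \cite{kp1}, imposed in each variable.

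The cost \eqref{eq:cost} makes sense on any closed connected Riemannian manifold. It is semiconcave because $d^2$ is. With $v_i$ as in \eqref{eq:v}, put
\[
V_u=\sum_iv_i,\qquad\text{so that}\quad\max V_u=-\min\Phi_u .
\]
Parts (1) and (2) below are essentially contained in \cite{ac,kp2}.

\begin{lem}\label{lem:bary}
Let $c$ be the barycenter cost and let $u$ be conjugate.
\begin{enumerate}
\item If $y$ is a barycenter of $x\in\Gamma_u$, then $V_u(y)=0$ and $\frac{\lambda_i}2d(x_i,y)^2+u_i(x_i)+v_i(y)=0$ for all $i$.
\item The cost $c$ is twisted.
\item If some $u_i$ is differentiable everywhere, then $V_u\equiv0$.
\end{enumerate}
\end{lem}

\begin{proof}
The $r$ expressions in (1) are non-negative, and their sum is $V_u(y)\le0$. This proves (1).

Recall from \cite{mc} that if $\frac\lambda2d(\cdot,y)^2+f$ has a minimum at a point $x$ where $f$ is differentiable, then $y=\exp_x(\nabla f(x)/\lambda)$. Thus, in (1), $x_i$ determines $y$ whenever $u_i$ is differentiable at $x_i$. The semiconvex functions $v_j$ have a sum which is maximal at $y$, so each of them is differentiable at $y$. Hence $y$ determines every $x_j$, which proves (2).

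For (3), fix any $y_0$ and let $x_i$ attain the maximum defining $v_i(y_0)$. Then $y_0=\exp_{x_i}(\nabla u_i/\lambda_i)$. Complete $x_i$ to a point of $\Gamma_u$. A barycenter of this point is given by the same formula, so it equals $y_0$, and (1) applies.
\end{proof}

\section{Convergence towards the optimal potentials}\label{sec:long}

We begin with a growth estimate in the spirit of \cite{dm,cdv}. It requires no twist condition.

\begin{prop}\label{prop:growth}
Let $\bar u$ be conjugate, and let $\sigma$ be a probability measure on $\Gamma_{\bar u}$ whose marginals are all at least $a\,dV$, where $a>0$. For every tuple $u$ with Lipschitz constants at most $\Lambda$,
\[
\sum_i\Var(u_i-\bar u_i)\le C\Big(\int\Phi_u\,\sigma-\min\Phi_u\Big),
\]
where $C$ depends only on $Z$, $c$, $a$ and $\Lambda$.
\end{prop}

\begin{proof}
We may assume that $\min\Phi_u=0$. Put $\Delta=\int\Phi_u\sigma$ and $u^s=(1-s)\bar u+su$ for $0\le s\le1$. Fix $i$ and let $g_s=\min_{\hat\imath}\Phi_{u^s}$. Then
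\[
0\le g_s\le C,\qquad a\int g_s\,dV\le\int\Phi_{u^s}\sigma\le\Delta .
\]
The function $u_i^s-g_s$ is the maximum of $-c-\sum_{j\ne i}u_j^s$ over the other variables. On a coordinate ball $B\subset X_i$, the function $u_i^s-g_s+A|x_i|^2$ is therefore jointly convex in $(s,x_i)$. By Pr\'ekopa's theorem \cite{pr},
\[
P(s)=\log\int_Be^{-u_i^s+g_s-A|x|^2}dx
\]
is concave. Let $\tilde P(s)$ be the same expression without $g_s$. The probability density proportional to $e^{-u_i^s-A|x|^2}$ is bounded from above and below on $B$. Hence
\[
0\le P-\tilde P\le C\Delta,\qquad\tilde P''\ge C^{-1}\Var_B(u_i-\bar u_i).
\]
It follows that
\[
\Var_B(u_i-\bar u_i)\le C\big(\tilde P(0)+\tilde P(1)-2\tilde P(1/2)\big)\le C\Delta .
\]
Cover $X_i$ by finitely many such balls. The means of $u_i-\bar u_i$ on two overlapping balls differ by $O(\Delta^{1/2})$. Since $X_i$ is connected, the result follows.
\end{proof}

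\begin{thm}\label{thm:long}
In the setting of Section \ref{sec:setup}, the estimate \eqref{eq:long} holds for all $m\ge1$, with $C$ independent of the continuous initial tuple $u_0$.
\end{thm}

\begin{proof}
Put $\Delta_m=\mathcal C+\sum_i\int u_{i,m}\muk_i$ and $z=u_m-u^*$, and let $\sigma$ be an optimal coupling. Then $\Delta_m=\int\Phi_{u_m}\sigma+O(h_k)$. Lemma \ref{lem:basic} and Proposition \ref{prop:growth} give
\begin{equation}\label{eq:gap}
-C\ep\le\Delta_m\le C,\qquad\sum_i\Var(z_i)\le C(\Delta_m+C\ep).
\end{equation}
For $m\ge2$, \eqref{eq:step} and \eqref{eq:mass} show that step $\alpha$ lowers $\int u_{i(\alpha)}\muk_{i(\alpha)}$ by $1/k$ times
\begin{equation}\label{eq:KL}
-\int w_{m,\alpha}\,\muk_{i(\alpha)}=\int\psi(w_{m,\alpha})\,\muk_{i(\alpha)}=\mathrm{KL}(\gamma_{m,\alpha}|\gamma_{m,\alpha-1})\geq0,
\end{equation}
where $\mathrm{KL}$ denotes relative entropy. Let $J_m=k(\Delta_{m-1}-\Delta_m)$ be the sum of these quantities. By \eqref{eq:psi} and the triangle inequality, $H(\gamma_{m,\alpha},\gamma_m)^2\le CJ_m$ for all $\alpha$.

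Since $\Phi_{u^*}\ge0$, we have $\sum_i\int z_i\gamma_m\le\int\Phi_{u_m}\gamma_m\le C\ep$. Therefore
\[
\Delta_m=\sum_i\int z_i\,\muk_i+O(h_k)\le C\ep+\sum_i\int z_i\,(\gamma_{m,\alpha(i)}-\gamma_m).
\]
In the last sum we may subtract from each $z_i$ its mean, after which it is uniformly bounded. Apply \eqref{eq:hell} with $\gamma=\gamma_{m,\alpha(i)}$, whose $i$th marginal is $\muk_i$. Using \eqref{eq:gap} we get
\[
\Delta_m\le C\ep+CJ_m^{1/2}(\Delta_m+C\ep)^{1/2}+CJ_m,
\]
and hence $\Delta_m\le C_1(\ep+J_m)$. This can be rewritten as
\[
\Delta_m-C_1\ep\le\Big(1+\frac1{C_1k}\Big)^{-1}(\Delta_{m-1}-C_1\ep).
\]
Iterating and using \eqref{eq:gap} again proves the theorem.
\end{proof}

\section{Convergence of the iteration towards classical solutions}\label{sec:strong}

In this section the densities of the $\mu_i$ are smooth.

\begin{defn}\label{def:H}
Let $\mathcal H$ be the set of smooth conjugate tuples $u$ with the following properties: $\Gamma_u$ is a submanifold of $\reg(c)$, it projects diffeomorphically onto each $X_i$, and the Hessian of $\Phi_u$ is positive definite in the directions normal to $\Gamma_u$. A \emph{classical solution} is a curve in $\mathcal H$ which is smooth in $(t,x)$ and satisfies \eqref{eq:system}.
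\end{defn}

\begin{thm}\label{thm:strong}
Let $\bar u(t)$ be a classical solution on $[0,T_*)$, let $u_0=\bar u(0)$, and let $T<T_*$. Then the estimates of Theorem \ref{thm:A} hold with $\bar u(t)$ in place of $u(t)$.
\end{thm}

Together with Proposition \ref{prop:short}, this implies Theorem \ref{thm:A}.

\subsection{The cancellation over a sweep}
Write $\bar\Phi=\Phi_{\bar u(t)}$, $\Gamma_t=\Gamma_{\bar u(t)}$ and $\bar\gamma^i=\gamma^i_{\bar u(t)}$, and let $\varrho$ be the distance to $\Gamma_t$. By the implicit function theorem $\Gamma_t$ depends smoothly on $t$, and on compact time intervals $\bar\Phi\ge\varrho^2/C$. Choose $\tilde\Phi$, smooth in $t$ and on all of $Z$, which equals $\bar\Phi$ near $\Gamma_t$.

Put $\sigma_t=\bar\gamma^{i(L)}$ and define
\[
a_i=\frac{d\sigma_t}{d\bar\gamma^i}\in C^\infty(X_i),\qquad
\bar w_\alpha=\log\frac{d\bar\gamma^{i(\alpha-1)}}{d\bar\gamma^{i(\alpha)}}\in C^\infty(X_{i(\alpha)}).
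\]
Then \eqref{eq:system} says that $\partial_t\bar u_i=\sum_{i(\alpha)=i}\bar w_\alpha$. We regard all these as functions on $Z$, and set
\[
b_\alpha=a_{i(\alpha)}e^{-\bar w_\alpha},\qquad b_{L+1}=b_1,\qquad\theta_\alpha=\exp\sum_{\alpha<\beta\le L}\bar w_\beta .
\]
By the definitions,
\begin{equation}\label{eq:onGamma}
b_{\alpha+1}=a_{i(\alpha)}=1/\theta_\alpha\qquad\text{on }\Gamma_t,\quad1\le\alpha\le L.
\end{equation}

By Moser's theorem there is a smooth family of diffeomorphisms $\Gamma_0\to\Gamma_t$ carrying $\sigma_0$ to $\sigma_t$. Let $\xi=(\xi_1,\dots,\xi_r)$ be its velocity, and view $\xi_i$ as a vector field on $X_i$. Since $a_i\mu_i$ is the $i$th marginal of $\sigma_t$,
\begin{equation}\label{eq:cont}
\int f\,\partial_ta_i\,\mu_i=\int df(\xi_i)\,a_i\,\mu_i
\end{equation}
for every Lipschitz function $f$ on $X_i$. Define smooth functions on $Z$ by
\[
G_\alpha=b_{\alpha+1}-a_{i(\alpha)}-\begin{cases}a_i\,\partial_i\tilde\Phi(\xi_i)&\text{if }\alpha=\alpha(i)\text{ for some }i,\\0&\text{otherwise.}\end{cases}
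\]

\begin{lem}\label{lem:cancel}
We have $|G_\alpha|\le C\varrho$ and $\big|\sum_\alpha\theta_\alpha G_\alpha\big|\le C\varrho^2$.
\end{lem}

\begin{proof}
Each $G_\alpha$ vanishes on $\Gamma_t$, by \eqref{eq:onGamma} and because $d\bar\Phi=0$ there. It remains to show that the full differential of $\sum\theta_\alpha G_\alpha$ vanishes at points of $\Gamma_t$. By \eqref{eq:onGamma} it equals
\[
\sum_\alpha\big(d\log b_{\alpha+1}-d\log a_{i(\alpha)}\big)-\nabla^2\bar\Phi(\xi,\cdot)
=-\sum_\alpha d\bar w_\alpha-\nabla^2\bar\Phi(\xi,\cdot)
=-d\,\partial_t\bar\Phi-\nabla^2\bar\Phi(\xi,\cdot).
\]
This is zero, as one sees by differentiating $d\bar\Phi=0$ along a point of $\Gamma_t$ moving with velocity $\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}
Put $t_m=m/k$ and $z_m=u_m-\bar u(t_m)$. When discussing sweep $m$, we evaluate all objects attached to $\bar u$ at time $t_m$ unless another time is displayed. Set $e_\alpha=w_{m,\alpha}-\bar w_\alpha$ and
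\begin{gather*}
D_m=\sum_i\int z_{i,m}\,a_i(t_{m+1})\,\muk_i+\frac1k\int b_1\gamma_m,\\
I_m=\sum_\alpha\int\psi(e_\alpha)\,a_{i(\alpha)}\,\muk_{i(\alpha)},\qquad Q_m=\int\varrho^2\gamma_m .
\end{gather*}
We will prove a Gronwall inequality for $D_m$, with dissipation $I_m$.

Fix a small $\delta\in(0,1)$, to be chosen below. In Steps 1--3 we assume that $2\le m\le kT$ and $\|z_{m-1}\|_\infty\le\delta$. The constants in these steps do not depend on $\delta$, provided that $k$ is large in terms of $\delta$.

\medskip
\emph{Step 1: Comparison of the measures in a sweep.} By Lemma \ref{lem:basic}(3), all tuples occurring in sweep $m$ are within $2\delta$ of $\bar u(t_m)$. Since $\bar\Phi\ge\varrho^2/C$, it follows that
\begin{equation}\label{eq:conc}
\gamma_{m,\alpha}\{\varrho^2>C\delta\}\le e^{-k\delta}\le\ep .
\end{equation}
By \eqref{eq:step} and \eqref{eq:psi},
\[
H(\gamma_{m,\alpha-1},e^{\bar w_\alpha}\gamma_{m,\alpha})^2=\int e^{\bar w_\alpha}(e^{e_\alpha/2}-1)^2\muk_{i(\alpha)}\le CI_m .
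\]
Multiplying two measures by the same bounded positive function increases their distance by at most a bounded factor. The triangle inequality thus gives the first of the bounds
\begin{equation}\label{eq:compare}
H(\gamma_{m,\alpha},\theta_\alpha\gamma_m)^2\le CI_m,\qquad
H(a_{i(\alpha)}\gamma_{m,\alpha},\gamma_m)^2\le C(I_m+Q_m).
\end{equation}
The second follows from the first, since $|a_{i(\alpha)}\theta_\alpha-1|\le C\varrho$.

Next, $\sum_i\int z_{i,m}a_i\mu_i=\int\Phi_{u_m}\sigma_{t_m}$, and this number differs from $D_m$ by $O(\ep)$. Lemma \ref{lem:basic}(2) and Proposition \ref{prop:growth} therefore give
\begin{equation}\label{eq:coerc}
0\le\sum_i\Var(z_{i,m})\le C(D_m+C\ep).
\end{equation}

\medskip
\emph{Step 2: If $\delta$ is small, then}
\begin{equation}\label{eq:evol}
k(D_m-D_{m-1})+\tfrac12I_m\le C_2Q_m+C\ep .
\end{equation}
We have $k(z_{i,m}-z_{i,m-1})=\sum_{i(\alpha)=i}e_\alpha+O(1/k)$. Consequently,
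\begin{equation}\label{eq:three}
\begin{split}
k(D_m-D_{m-1})={}&\sum_\alpha\int e_\alpha a_{i(\alpha)}\muk_{i(\alpha)}+\int b_1(\gamma_m-\gamma_{m-1})\\
&+\sum_i\int z_{i,m}\,\partial_ta_i\,\muk_i+O(1/k).
\end{split}
\end{equation}
Write $e_\alpha=(e^{e_\alpha}-1)-\psi(e_\alpha)$. By \eqref{eq:step},
\[
\int(e^{e_\alpha}-1)a_{i(\alpha)}\muk_{i(\alpha)}=\int b_\alpha\gamma_{m,\alpha-1}-\int a_{i(\alpha)}\gamma_{m,\alpha}.
\]
After a shift of the index, the first two terms on the right of \eqref{eq:three} add up to exactly
\[
-I_m+\sum_\alpha\int(b_{\alpha+1}-a_{i(\alpha)})\gamma_{m,\alpha}.
\]

For the third term we use the subgradient
\[
p_i(x_i)=-\mathbb E_{\gamma_{m,\alpha(i)}}[\,\partial_ic_k+d\bar u_i\,|\,x_i\,]
\]
of the semiconvex function $z_{i,m}$. We have
\begin{equation}\label{eq:grad}
|\partial_ic_k+d\bar u_i-\partial_i\tilde\Phi|\le C(\ep+\varrho^2)\quad\text{on }Z,
\end{equation}
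by \eqref{eq:ck} near $\Gamma_{t_m}$ and by boundedness elsewhere. Now replace $\muk_i$ by $\mu_i$, apply \eqref{eq:cont}, and return to $\muk_i$ by Lemma \ref{lem:quad}. This gives
\begin{align*}
\int z_{i,m}\,\partial_ta_i\,\muk_i&=\int p_i(\xi_i)\,a_i\,\muk_i+O(h_k)\\
&=-\int a_i\,\partial_i\tilde\Phi(\xi_i)\,\gamma_{m,\alpha(i)}+O\Big(\ep+\int\varrho^2\gamma_{m,\alpha(i)}\Big).
\end{align*}
Altogether,
\[
k(D_m-D_{m-1})+I_m\le\sum_\alpha\int(G_\alpha+C\varrho^2)\gamma_{m,\alpha}+C\ep .
\]
The integrands are $O(\varrho)$. By \eqref{eq:hell}, \eqref{eq:conc} and \eqref{eq:compare}, replacing $\gamma_{m,\alpha}$ with $\theta_\alpha\gamma_m$ changes the sum by at most
\[
C(I_mQ_m)^{1/2}+C\delta^{1/2}I_m+C\ep .
\]
After this replacement the sum is at most $CQ_m$, by Lemma \ref{lem:cancel}. Young's inequality gives \eqref{eq:evol}.

\medskip
\emph{Step 3: Given $\eta>0$, if $\delta$ is small enough, then}
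\begin{equation}\label{eq:Q}
Q_m\le\eta I_m+C_\eta(D_m+C\ep).
\end{equation}
By Lemma \ref{lem:basic}(2),
\[
C^{-1}Q_m\le\int\bar\Phi\,\gamma_m\le C\ep-\sum_i\int z_{i,m}\gamma_m .
\]
Also, $\sum_i\int z_{i,m}a_i\gamma_{m,\alpha(i)}=D_m+O(1/k)\ge-C\ep$, by \eqref{eq:coerc}. Hence
\[
C^{-1}Q_m\le C\ep+\sum_i\int z_{i,m}\,(a_i\gamma_{m,\alpha(i)}-\gamma_m).
\]
The measure $a_i\gamma_{m,\alpha(i)}$ has mass $1+O(h_k)$, so we may subtract from $z_{i,m}$ its mean. Its $i$th marginal is $a_i\muk_i$. Taking it as $\gamma$ in \eqref{eq:hell}, and using \eqref{eq:compare} and \eqref{eq:coerc}, we get
\[
Q_m\le C\ep+C(I_m+Q_m)^{1/2}(D_m+C\ep)^{1/2}+C\delta(I_m+Q_m).
\]
This implies \eqref{eq:Q}.

\medskip
\emph{Step 4: Conclusion.} Take $\eta=1/(4C_2)$ and fix $\delta$ so that Steps 2 and 3 apply. They give
\[
k(D_m-D_{m-1})+\tfrac14I_m\le C(D_m+C\ep).
\]
By Lemma \ref{lem:basic}(3), $\|z_1\|_\infty$ and $D_1$ are $O(\ep)$. Suppose that $2\le M\le kT$ and that $\|z_m\|_\infty\le\delta$ for all $m<M$. Gronwall's lemma, the lower bound $D_m\ge-C\ep$ and \eqref{eq:Q} yield
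\begin{equation}\label{eq:gron}
\max_{1\le m\le M}D_m+\frac1k\sum_{m=2}^M(I_m+Q_m)\le C\ep,
\end{equation}
with $C$ independent of $M$. By \eqref{eq:coerc} the variance of $z_{i,M}$ is $O(\ep)$. For the mean we use \eqref{eq:psi} and the Cauchy-Schwarz inequality:
\[
\Big|\int z_{i,M}\,\muk_i\Big|\le C\ep+\frac Ck\sum_{m=2}^M(I_m^{1/2}+I_m)\le C\ep^{1/2}.
\]
Thus $\|z_M\|_{L^2}^2\le C\ep$. Since $z_M$ is uniformly Lipschitz, $\|z_M\|_\infty\le C\ep^{1/(n+2)}$, which is less than $\delta$ for large $k$. By induction these estimates hold for all $M\le kT$.

Finally, Lemma \ref{lem:quad}, Jensen's inequality, \eqref{eq:grad} and \eqref{eq:compare} give
\[
\int|\nabla z_{i,m}|^2\mu_i\le C\ep+C\int\varrho^2\gamma_{m,\alpha(i)}\le C(\ep+Q_m+I_m).
\]
Moving each $x$ to the point of $\Gamma_{t_m}$ with the same $i(L)$th coordinate displaces it by $O(\varrho)$, and carries $\gamma_m$ to the lift of $\muk_{i(L)}$. Hence $W_2(\gamma_m,\sigma_{t_m})^2\le C(Q_m+h_k^2)$. Summing over $m\ge2$ and using \eqref{eq:gron} proves \eqref{eq:main}, as the term $m=1$ contributes $O(1/k)$. \qed

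\section{Convergence towards weak solutions}\label{sec:weak}

We return to densities that are merely bounded from above and below, and assume that $c$ is twisted.

\begin{defn}
A \emph{weak solution} of \eqref{eq:system} is a curve $u(t)$, $t\ge0$, of conjugate tuples, continuous in the uniform norm, with the following properties.
\begin{enumerate}
\item For almost every $t$, the measures $\gamma^1_{u(t)},\dots,\gamma^r_{u(t)}$ are mutually absolutely continuous.
\item For almost every $x_i$, the function $u_i(\cdot,x_i)$ is the sum of a locally absolutely continuous function and a non-increasing function whose derivative vanishes almost everywhere. The latter is called the \emph{defect}.
\item The equation \eqref{eq:system} holds for almost every $(t,x_i)$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:weak}
Let $c$ be twisted and let $u_0$ be conjugate. Every sequence $k\to\infty$ has a subsequence along which $u_{\lfloor kt\rfloor}$ converges locally uniformly. Every limit is a weak solution starting at $u_0$, and converges uniformly and exponentially fast to optimal potentials as $t\to\infty$. If $q_{ij}>0$ for all $i\ne j$, there is no defect.
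\end{thm}

By Lemma \ref{lem:bary}(2), this implies Theorem \ref{thm:B}. The difficulty is that the marginals of the measures $\gamma_{m,\alpha}$ converge only weakly, whereas the equation involves their logarithms. Concavity gives one inequality for each $i$. We will show that these $r$ inequalities add up to $0\le0$.

\begin{proof}
\emph{Step 1: Compactness.} Let $1\le m<m'$ and $\tau=(m'-m)/k$. The function $(u_{i,m'}-u_{i,m})/(L\tau)$ is an average of $L(m'-m)$ functions, each of which is either zero or one of the $w_{l,\alpha}$. By \eqref{eq:mass} and convexity,
\begin{equation}\label{eq:exp}
\int\exp\Big(\frac{u_{i,m'}-u_{i,m}}{L\tau}\Big)\muk_i\le1 .
\end{equation}
For small $\tau$, \eqref{eq:soft} gives $u_{i,m'}-u_{i,m}\le C(h_k+\tau\log(1/\tau))$. On the other hand, by Lemma \ref{lem:basic}(3),
\[
u_{i,m'}-u_{i,m}\ge-C\ep-\sum_{j\ne i}\max(u_{j,m'}-u_{j,m}).
\]
Also $u_1=u_0+O(\ep)$. The Arzel\`a-Ascoli argument now gives a locally uniformly convergent subsequence. Its limit $u(t)$ is continuous, starts at $u_0$, and is conjugate for each $t$ by Lemma \ref{lem:basic}(3). The tuples inside the sweeps have the same limit.

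\medskip
\emph{Step 2: The limiting measures.} Fix $T$, and consider the measures $dt\,\gamma_{\lceil kt\rceil,\alpha}$ on $(1/k,T]\times Z$, for $0\le\alpha\le L$. Their densities with respect to $dt\bigotimes_i\muk_i$ tend to zero uniformly on compact sets where $\Phi_{u(t)}(x)>0$. Any weak limit is therefore supported on $\{\Phi_{u(t)}(x)=0\}$, and its $(t,x_{i(\alpha)})$-marginal is $dt\,\mu_{i(\alpha)}$. By the twist condition it equals $\gamma^{i(\alpha)}$, where
\[
\gamma^i:=dt\,\gamma^i_{u(t)}.
\]
By \eqref{eq:gap} and \eqref{eq:KL},
\[
\frac1k\sum_{m\ge2}\sum_\alpha\mathrm{KL}(\gamma_{m,\alpha}|\gamma_{m,\alpha-1})\le C.
\]
Relative entropy is jointly lower semicontinuous, so
\begin{equation}\label{eq:KLlim}
\mathrm{KL}(\gamma^i|\gamma^j)<\infty\qquad\text{whenever }q_{ij}>0 .
\end{equation}
In particular $\gamma^{i(L)}\ll\dots\ll\gamma^{i(1)}\ll\gamma^{i(0)}=\gamma^{i(L)}$, and all the $\gamma^i$ are equivalent. By the twist condition $R_{ij}=d\gamma^j/d\gamma^i$ is a function of $(t,x_i)$, and $R_{ij}\,dt\,\mu_i$ is the $(t,x_i)$-marginal of $\gamma^j$.

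\medskip
\emph{Step 3: The equation.} For all real $w$ and $s$ we have $w\le s-1+e^{w-s}$. Choose constants $s_1,\dots,s_L$. By \eqref{eq:step},
\[
k(u_{i,m}-u_{i,m-1})\muk_i\le\sum_{i(\alpha)=i}\Big((s_\alpha-1)\muk_i+e^{-s_\alpha}(\pi_i)_*\gamma_{m,\alpha-1}\Big).
\]
Test against a non-negative continuous function on $X_i$, sum over $kt<m\le kt'$, and let $k\to\infty$. Using rational $t,t'$ and continuity in time, we find that
\[
t\mapsto u_i(t,x_i)-\int_0^t\sum_{i(\alpha)=i}\big(s_\alpha-1+e^{-s_\alpha}R_{i,i(\alpha-1)}(\tau,x_i)\big)\,d\tau
\]
is non-increasing for almost every $x_i$. This proves property (2) in the definition. Taking the infimum over rational $s_\alpha$ also gives
\begin{equation}\label{eq:sub}
\partial_tu_i\le\sum_jq_{ij}\log R_{ij}\qquad\text{almost everywhere.}
\end{equation}

As the $\gamma^i$ are equivalent, for $\gamma^1$-almost every $(t,x)$ all the derivatives $\partial_tu_i(t,x_i)$ exist and satisfy \eqref{eq:sub}. At such a point the non-negative function $\tau\mapsto\Phi_{u(\tau)}(x)$ vanishes at $\tau=t$. Hence the left sides of \eqref{eq:sub} have sum zero. So do the right sides, because
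\[
\prod_{\alpha=1}^L\frac{d\gamma^{i(\alpha-1)}}{d\gamma^{i(\alpha)}}=1 .
\]
Each inequality \eqref{eq:sub} is thus an equality $\gamma^1$-almost everywhere. It is then an equality $\gamma^i$-almost everywhere, that is, for almost every $(t,x_i)$.

\medskip
\emph{Step 4: The defect.} Assume that $q_{ij}>0$ for all $i\ne j$. Put $g_j^\tau=(u_j(t+\tau)-u_j(t))/\tau$. By \eqref{eq:exp}, $\int e^{g_j^\tau/L}\gamma^j\le T$. Young's inequality gives, for $M>0$,
\[
\frac1{2L}\int_{\{g_j^\tau>M\}}g_j^\tau\,\gamma^i\le\int_{\{g_j^\tau>M\}}\big(R_{ji}\log_+R_{ji}+e^{g_j^\tau/(2L)}\big)\gamma^j .
\]
By \eqref{eq:KLlim} the right side tends to zero as $M\to\infty$, uniformly in $\tau$. Thus the positive parts of the $g_j^\tau$ are uniformly integrable with respect to $\gamma^i$.

On the support of $\gamma^i$ we have $\sum_jg_j^\tau=\Phi_{u(t+\tau)}/\tau\ge0$. So the negative part of $g_i^\tau$ is uniformly integrable too, and Fatou's lemma yields
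\[
\int_0^T\!\!\int\partial_tu_i\,\mu_i\,dt\le\lim_{\tau\to0}\int g_i^\tau\gamma^i=\int(u_i(T)-u_i(0))\,\mu_i .
\]
A non-increasing defect must therefore be constant on $[0,T]$ for almost every $x_i$.

\medskip
\emph{Step 5: Large times.} Letting $k\to\infty$ in \eqref{eq:long} gives
\begin{equation}\label{eq:longlim}
\Big|\mathcal C+\sum_i\int u_i(t)\mu_i\Big|+\sum_i\Var(u_i(t)-u_i^*)\le Ce^{-t/C}.
\end{equation}
Each integral $\int u_i(t)\mu_i$ is non-increasing, by \eqref{eq:KL}. Since their sum converges exponentially, so does each of them. The uniform Lipschitz bound then gives exponential convergence in the uniform norm, to a tuple which attains the minimum in \eqref{eq:dual}.
\end{proof}

\section{Nearly linear complexity on the torus}\label{sec:fast}

We complete the proof of Theorem \ref{thm:C}, whose first part is a case of Theorem \ref{thm:long}. Let $k$ be an integer, let $\Lambda_k=(k^{-1}\Z/\Z)^n$ and $N=k^n$, and let $\muk_i$ give each grid point the $\mu_i$-mass of its cell. We regard these masses as the input. Then $\ep=O(k^{-1}\log k)$.

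A direct evaluation of \eqref{eq:update} costs $N^r$ operations. As in algorithms for tree-structured costs \cite{hrck}, we avoid this by keeping the barycenter as an auxiliary variable. Define $c_k$ by
\[
e^{-kc_k(x)}=\frac1N\sum_{y\in\Lambda_k}\prod_ie^{-k\lambda_id(x_i,y)^2/2}.
\]
An update now consists of $r$ convolutions on $\Lambda_k$ and pointwise operations. With the fast Fourier transform it costs $O(N\log N)$ operations.

It remains to check the assumptions on $c_k$. Uniform Lipschitz and semiconcavity bounds are inherited from $d^2$. A supergradient is obtained by averaging, with the Gibbs weights in $y$, supergradients of $\sum_i\lambda_id(x_i,y)^2/2$. The first bound in \eqref{eq:ck} follows as in \eqref{eq:soft}.

If $x\in\reg(c)$, then its barycenter $y(x)$ is unique and lies in the cut locus of no $x_i$, since otherwise $c$ would have two supergradients at $x$. For $y$ near $y(x)$ we therefore have
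\[
\sum_i\frac{\lambda_i}2d(x_i,y)^2=c(x)+\frac12|y-y(x)|^2,
\]
with $x_i$-gradient $\partial_ic(x)-\lambda_i(y-y(x))$. The other values of $y$ have exponentially small total weight, locally uniformly in $x\in\reg(c)$. By Poisson summation, the mean of $y-y(x)$ for the weights $e^{-k|y-y(x)|^2/2}$ on $k^{-1}\Z^n$ is exponentially small. This proves the second bound in \eqref{eq:ck}.

Theorem \ref{thm:long} thus applies. After $O(k\log k)$ sweeps, that is, $O(kN\log^2k)$ operations, the right side of \eqref{eq:long} is $O(k^{-1}\log k)$. \qed

\section{Singularity formation: proof of Theorem \ref{thm:D}}\label{sec:sing}

By Lemma \ref{lem:bary}(3), the function $V_u$ vanishes identically along any classical solution. The quantity $\osc V_u$ is continuous in the uniform norm, and is unchanged when constants are added to the $u_i$. We will find smooth data for which $\osc V_{u^*}>0$.

\medskip
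\emph{Step 1: A conjugate tuple $u^\circ$ with $V_{u^\circ}(0)<0$.} Choose unit vectors $\omega_1,\omega_2,\omega_3\in\R^n$ with sum zero, which is possible as $n\ge2$. Put $P_i=\{0,\omega_i,-\omega_i\}$ for $i\le3$, and $P_i=\{0\}$ for $i>3$. Fix a small $\kappa>0$. At the points $x_i=\kappa p_i/\lambda_i$, with $p_i\in P_i$, define
\[
u_i(x_i)=-\frac{\lambda_i}2|x_i|^2+\kappa^2\Big(\frac35|p_i|^2+\frac3{10r}\Big),
\]
and put $u_i=+\infty$ elsewhere. Near the origin the barycenter of $x$ is $\sum\lambda_ix_i$, and the cost is $\frac12\sum\lambda_i|x_i|^2-\frac12|\sum\lambda_ix_i|^2$. Hence, if exactly $s$ of the $p_i$ are non-zero,
\[
\kappa^{-2}\Phi_u(x)=\frac3{10}+\frac35s-\frac12\Big|\sum_ip_i\Big|^2 .
\]
For $s=0,1,2,3$ the largest values of $|\sum p_i|^2$ are $0,1,3,4$. The smallest values of $\kappa^{-2}\Phi_u$ are accordingly $\frac3{10},\frac25,0,\frac1{10}$. Thus $\Phi_u\ge0$. Equality holds when $p_j=\omega_j$ and $p_l=-\omega_l$ for distinct $j,l\le3$, and all other $p_i$ vanish. This zero of $\Phi_u$ has barycenter $y_{jl}=\kappa(\omega_j-\omega_l)$.

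Apply the conjugation procedure of Section \ref{sec:setup}, which works equally well for these lower semicontinuous functions. It produces a finite conjugate tuple $u^\circ\le u$. The six zeros persist, so the values of the potentials at their coordinates do not change. In particular $u_i^\circ(0)=3\kappa^2/(10r)$.

Given $i$, choose distinct $j,l\le3$ different from $i$. The two zeros with barycenters $y_{jl}$ and $y_{lj}=-y_{jl}$ both have $x_i=0$. By Lemma \ref{lem:bary}(1), the convex function $v_i^\circ(y)+\lambda_i|y|^2/2$ on $\R^n$ takes the value $-u_i^\circ(0)$ at both points $\pm y_{jl}$. Hence $v_i^\circ(0)\le-u_i^\circ(0)$. Summing over $i$,
\[
V_{u^\circ}(0)\le-\tfrac3{10}\kappa^2<0=\max V_{u^\circ}.
\]

\medskip
\emph{Step 2: An open set of marginals.} For each $i$, lift $dV$ from the $i$th factor to $\Gamma_{u^\circ}$, and let $\sigma$ be the average of the $r$ lifts. Its marginals $\mu_i^\circ$ are at least $dV/r$. Consider the weakly open set of tuples $(\mu_i)$ with $W_1(\mu_i,\mu_i^\circ)<\eta$ for all $i$. It contains tuples of smooth positive densities. If $u^*$ is a conjugate optimal tuple for such marginals, then
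\[
\int\Phi_{u^*}\sigma=\sum_i\int(u_i^*-u_i^\circ)\mu_i^\circ\le\sum_i\int(u_i^*-u_i^\circ)\mu_i+C\eta\le C\eta .
\]
Here we used the uniform Lipschitz bound, and then the minimality in \eqref{eq:dual}. By Proposition \ref{prop:growth}, $\Var(u_i^*-u_i^\circ)\le C\eta$, with $C$ independent of the $\mu_i$. So $u^*$ is uniformly close to $u^\circ$ modulo constants, and $\osc V_{u^*}>0$ when $\eta$ is small.

\medskip
\emph{Step 3: Conclusion.} Fix smooth positive densities in this open set. Since they have full support, any optimal tuple $u^*$ is conjugate. As $\max V_{u^*}=0$, the function $V_{u^*}$ is negative on a ball. By Lemma \ref{lem:bary}(1) this ball contains no barycenter of a point of $\Gamma_{u^*}$, so the Wasserstein barycenter gives it no mass. By Lemma \ref{lem:bary}(3) no $u_i^*$ is $C^1$, so $\nabla u_i^*$ has no continuous representative.

Finally, let $u(t)$ be any classical solution. By Theorem \ref{thm:strong} it is the limit of the iteration started at $u(0)$, and by Theorem \ref{thm:long} it satisfies \eqref{eq:longlim} as long as it exists. If it existed for all $t$, then $0=\osc V_{u(t)}\to\osc V_{u^*}>0$, a contradiction. Since the constant in \eqref{eq:longlim} does not depend on $u(0)$, the lifespan is even bounded independently of the initial data. \qed

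\section{Outlook}\label{sec:outlook}
Three questions are left open. The first is whether the limit of the iteration is unique after the first singular time. The second is whether a defect can occur for the cyclic word when $r\ge3$; our argument excludes it only for words, such as $123132$, in which every index follows every other one. The third concerns costs for which $\Gamma_u$ has dimension larger than $n$. Theorem \ref{thm:long} still applies to them if they are semiconcave, but a measure on $\Gamma_u$ is no longer determined by one marginal, so the limiting dynamics would need a different description.

\appendix
\section{Short-time existence for the barycenter cost}

\begin{prop}\label{prop:short}
Let $c$ be the barycenter cost on a closed connected Riemannian manifold, and let the densities be smooth and positive. Then \eqref{eq:system} has a classical solution with $u(0)=0$ on some interval of positive length. On $T^n$, the system \eqref{eq:vsystem} with $v(0)=0$ has a unique maximal smooth solution, and this defines a classical solution of \eqref{eq:system} on its whole interval of existence.
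\end{prop}

\begin{proof}
We use the following standard result \cite{ei,lu}. Consider a smooth system $\partial_tv=\mathcal F(y,\nabla v,\nabla^2v)$ on a closed manifold, with values in a finite dimensional vector space. Suppose that it is parabolic in the sense of Petrovskii at the smooth initial datum: for all non-zero covectors $\zeta$, the eigenvalues of the principal symbol of the linearization have negative real part. Then it has a unique smooth solution for a short time.

First let the manifold be $T^n$. Put $E=\{v\in\R^r:\sum v_i=0\}$ and $(\mathcal Ng)_i=\sum_jq_{ij}(g_i-g_j)$. Since $\sum_jq_{ij}=\sum_jq_{ji}$, the range of $\mathcal N$ lies in $E$. So \eqref{eq:vsystem}, which reads $\partial_tv=\mathcal N\log\rho$, is a system for an $E$-valued function. Its principal symbol is the restriction of $-\mathcal NB$ to $E$, where $B$ is the diagonal matrix with entries
\[
\zeta\cdot(\lambda_iI+\nabla^2v_i)^{-1}\zeta>0 .
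\]
Suppose that $\mathcal NBe=\nu e$, with $e\ne0$ in the complexification of $E$, and put $g=Be$. Then
\[
(\operatorname{Re}\nu)\,\langle e,Be\rangle=\operatorname{Re}\langle\mathcal Ng,g\rangle=\frac12\sum_{i,j}q_{ij}|g_i-g_j|^2 .
\]
The right side vanishes only if all the $g_i$ are equal. As $\sum e_i=0$ and $B>0$, this would force $e=0$. So the system is parabolic wherever $\lambda_iI+\nabla^2v_i>0$ for all $i$, and it has a unique maximal solution in this class.

Given this solution, $F_i(y)=y+\nabla v_i(y)/\lambda_i$ is a diffeomorphism. Put $u_i(x)=\max_y(-\frac{\lambda_i}2d(x,y)^2-v_i(y))$. Legendre duality for the uniformly convex function $v_i+\lambda_i|y|^2/2$ shows that $u_i$ is smooth, that \eqref{eq:v} holds, and that
\[
\frac{\lambda_i}2d(x,y)^2+u_i(x)+v_i(y)\ge C^{-1}d(x,F_i(y))^2,
\]
with equality at $x=F_i(y)$. Sum over $i$ and minimize over $y$. We find that $\Gamma_u$ is the image of $(F_1,\dots,F_r)$, and that $\Phi_u$ dominates a multiple of the squared distance to $\Gamma_u$. The point $(F_1(y),\dots,F_r(y))$ has the unique barycenter $y$, which lies in the cut locus of no $F_i(y)$. Hence $c$ is smooth near $\Gamma_u$, and $u(t)\in\mathcal H$. In the parameter $y$ the measure $\gamma_u^i$ is $\rho_i\,dV$, and $(\partial_tu_i)(F_i(y))=-\partial_tv_i(y)$. This turns \eqref{eq:vsystem} into \eqref{eq:system}.

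On a general manifold take $F_i(y)=\exp_y(\nabla v_i/\lambda_i)$ and $\rho_i=F_i^*\mu_i/dV$. At $v=0$ the entries of $B$ are $|\zeta|^2/\lambda_i$, so there is a smooth solution for a short time. While $v$ is small in $C^2$, the function $\frac{\lambda_i}2d(x,\cdot)^2+v_i$ has a unique minimum, which is non-degenerate and close to $x$. The last displayed inequality therefore still holds. Since $c$ is smooth near the diagonal, the rest of the argument is unchanged.
\end{proof}

\end{document}
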